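# Optimal Recommendation of Many Symmetric Products under Symmetric Binary Reviews

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform learns about several new products from consumers who must be willing to follow its advice. I solve its finite-horizon design problem for any number of ex-ante symmetric products of binary quality, when reviews are binary, noisy, and equally accurate for good and bad products. Every optimal policy recommends either a product with the highest current belief or nothing. Incentives thus ration trials without distorting the ranking. The design has two phases. In the first, consumers get zero surplus, and promising rivals can earn a product a trial that it would otherwise be denied. In the second, the platform uses the thresholds of a planner who has only one product. With general reviews, respecting the ranking is approximately optimal, uniformly in the horizon, if each review is weakly informative. It need not be exactly optimal: with three-valued reviews, every optimal policy may have to recommend a runner-up.

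## 1 Introduction

A streaming service launches many titles in a season, and a viewer watches one of them in an evening. The service has two decisions to make: whether to recommend something new, and which title to recommend. It learns only about titles that are watched, and a viewer will not accept advice that is against her interest.

Lyu (2026) solves the first decision for a single product of binary quality. I study both decisions for any number of products. The products look alike to consumers, but the platform has private initial information about each and observes the reviews. It commits to a recommendation policy in order to maximize total consumer surplus.

The two decisions could well interact. Consumers tolerate only a limited amount of exploration, so the platform must choose the histories in which to use it. Trying the second-ranked product might show whether a history deserves more trials. Index theory does not exclude this, because the shadow prices of the incentive constraints act as a non-geometric discount sequence.

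My main result, Theorem 1, characterizes all optimal policies when reviews are thumbs up or thumbs down with the same accuracy for both qualities. It allows any number of products, any horizon and any exchangeable initial information. The platform never recommends a product that it ranks below another. Whether it recommends the leader is decided by the sign of one recursively defined function. Consumers get zero surplus until a cutoff date, after which the platform follows the first-best rule.

The theorem has three consequences.

- If each product receives one review before launch, and one good review is needed and enough to make it attractive, a forward algorithm produces an optimal policy with U-shaped standards.
- In general, no standard for the leader's belief alone is optimal. The platform may recommend a product in one history and withhold a better one in another, because the first has a stronger rival.
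- With i.i.d. initial information, a large enough catalog removes the cost of incentives at every horizon.

Two further theorems concern other review technologies. If each review is sufficiently weak, respecting the ranking loses an arbitrarily small fraction of welfare, whatever the review distribution and the horizon (Theorem 2). The exact result, however, fails in an example with two grades of negative review (Theorem 3).

**Related literature –** Kremer et al. (2014) find the optimal policy for two actions with deterministic rewards. Che and Hörner (2018) study a product about which conclusive news arrives. Cohen and Mansour (2019) take up the open problem of an optimal policy for many actions, and solve it for deterministic rewards with restricted supports. For noisy rewards, Mansour et al. (2020) and Sellke and Slivkins (2023) bound regret and exploration time, and Papanastasiou et al. (2018) formulate the problem as a constrained Markov decision process.

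The closest work is Lyu (2026). The model, the Lagrangian approach, recursion (3) below and the one-product results come from that paper. To my knowledge, Theorem 1 is the first exact characterization with many uncertain products, non-conclusive feedback and binding incentive constraints.

Without incentive constraints, myopic play is known to be optimal in several bandit problems with two arm types. See Feldman (1962), Rodman (1978) and, for independent arms with geometric discounting, Banks and Sundaram (1992). Here there is also a safe arm, and the discount sequence need not be regular in the sense of Berry and Fristedt (1985), so experimentation can stop and restart. I borrow Feldman's exchange of two consecutive trials and Rodman's use of unnormalized beliefs.

Baek et al. (2026) study how to explore many entrants through assortments when one review reveals quality. Koh and Li (2026) study long-run efficiency under public disclosure with two products.

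Section 2 sets up the model, Section 3 solves it, and Section 4 describes the dynamics. Section 5 varies the catalog and the review technology, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Main Model

### 2.1 The Setting and the Design Problem

There are $K$ products and $T$ periods. Product $i$ has a fixed quality $\theta^i\in\{\theta_L,\theta_H\}$, where $\theta_L<0<\theta_H$. In each period one consumer either consumes one product and receives its quality, or consumes nothing and receives zero.

Beliefs are written in log-odds. Let
$$p(y)=\frac{e^y}{1+e^y},\qquad u(y)=\theta_L+(\theta_H-\theta_L)p(y).$$
The platform privately observes an initial state $x_1\in\mathbb R^K$, drawn from an exchangeable distribution $\mu$. Given $x_1$, qualities are independent and product $i$ is good with probability $p(x_1^i)$. A *leader* in state $x$ is a product attaining $\ell(x)=\max_i x^i$. I write $\ell_t=\ell(x_t)$.

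Consuming product $i$ sends the platform a private review, which adds its log-likelihood ratio $Z$ to $x^i$. Reviews are independent given qualities. The variable $Z$ is real-valued and not identically zero. It has law $J$ for a bad product and $e^zJ(dz)$ for a good one. A trial of product $i$ thus has transition operator
$$P_if(x)=\int f(x+ze_i)\,\frac{1+e^{x^i+z}}{1+e^{x^i}}\,J(dz).$$
The law of the review increases in $x^i$ in first-order stochastic dominance, and $u(x_t^i)$ is a martingale under every policy.

**Definition 1.** Reviews are *symmetric binary* if $Z\in\{-h,0,h\}$ for some $h>0$.

In that case I write $r_k=J(\{kh\})$ for $k=-1,0,1$. The value $0$ means that no review is left. A review that is left matches the quality with probability $e^h/(1+e^h)$.

**Assumption 1.** $\underline s:=\mathbb E[u(\ell_1)^+]>0$.

I maintain this assumption throughout. It says that the platform sometimes has something that the first consumer wants.

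A consumer observes only the date and her own message. By the revelation principle (Myerson, 1986), it suffices to consider policies that recommend some $A_t\in\{0,1,\dots,K\}$, where $0$ means nothing. Policies may be randomized and history-dependent. Put $u_t^i=u(x_t^i)$ and $u_t^0=0$. A policy is *incentive compatible* (IC) if
$$\mathbb E\big[(u_t^i-u_t^j)\mathbf 1\{A_t=i\}\big]\ge0\qquad\text{for all }t\text{ and all }i,j\in\{0,\dots,K\}.\tag{1}$$
Let $S_t=\mathbb E[u_t^{A_t}]$ and $C_t=S_1+\dots+S_t$. An *optimal* policy maximizes $C_T$ among IC policies.

### 2.2 Discussion of the Assumptions

1. **Symmetry.** Consumers cannot tell the products apart in advance. The platform's initial beliefs may nevertheless be continuous, very unequal and correlated across products. They need not lie on a lattice.

2. **Reviews.** The restriction in Definition 1 is imposed only where stated. Section 5 examines its role.

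## 3 Characterization of the Optimal Design

### 3.1 A Relaxed Problem

Let $\Phi$ be the set of all policies. A *leader policy* almost surely recommends a leader or nothing in each period, and $\Phi^L$ is the set of these policies. To *symmetrize* a policy is to apply it after a uniformly random relabeling of the products. This does not change any $S_t$.

**Lemma 1.** Every IC policy has $S_t\ge0$ for all $t$. Conversely, suppose a leader policy has $S_t\ge0$ for all $t$ and recommends a product whenever $u(\ell_t)>0$. Then its symmetrization is IC.

I replace (1) by weaker constraints that let the platform save surplus for later:
$$\max\ C_T\quad\text{subject to}\quad C_t\ge0\ \text{ for all }t<T.\tag{2}$$

The *myopic policy* recommends a leader exactly when $u(\ell_t)>0$. Since $u(\ell_t)^+$ is a submartingale, this policy has $S_t\ge\underline s$ for all $t$. It is therefore strictly feasible in (2).

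### 3.2 The Dual Characterization

A *weight vector* is a $w\in\mathbb R_+^T$ with $w_T=1$. Let $\gamma_t=\sum_{s\ge t}w_s$, and define
$$\mathcal L(\phi;w)=\sum_tw_tC_t=\sum_t\gamma_tS_t.$$

**Lemma 2.** Let $\Phi'$ be $\Phi$ or $\Phi^L$. Problem (2) has a solution in $\Phi'$, and its value is $\min_w\sup_{\phi\in\Phi'}\mathcal L(\phi;w)$. If $w$ attains the minimum, every solution maximizes $\mathcal L(\cdot;w)$ over $\Phi'$ and has $w_tC_t=0$ for $t<T$. Conversely, a feasible policy with these two properties for some weight vector is a solution, and that vector attains the minimum.

Over leader policies, the Lagrangian is maximized by dynamic programming. Set $V_{T+1}=0$ and
$$Q_t^i(x)=\gamma_tu(x^i)+P_iV_{t+1}(x),\qquad H_t=Q_t^{\rm leader}-V_{t+1},\qquad V_t=V_{t+1}+H_t^+.$$
The functions $V_t$ and $H_t$ are symmetric in the coordinates, so the choice among tied leaders does not matter. Let $P$ be the transition operator for a leader. Subtracting $H_{t+1}$ from $H_t$ gives
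$$H_T=u(\ell),\qquad H_t=w_tu(\ell)+\min\{H_{t+1},0\}+PH_{t+1}^+.\tag{3}$$

A policy *follows* $H$ if it is a leader policy that, almost surely, recommends a product when $H_t(x_t)>0$ and nothing when $H_t(x_t)<0$. These are exactly the maximizers of $\mathcal L$ over $\Phi^L$. The maximum is $\int V_1\,d\mu$.

Let $g_t$ denote $H_t$ in the case $K=1$ and $w=(0,\dots,0,1)$. It has a unique zero $\eta_t$, the threshold of an unconstrained planner with one product. These thresholds satisfy $\eta_1<\dots<\eta_T$ and $u(\eta_T)=0$; see Appendix A.2.

**Lemma 3.** For any review law and any weight vector:

(a) $H_t$ is nondecreasing in each coordinate. It is strictly increasing in a leader's coordinate.

(b) $H_t\ge\gamma_tu(\ell)$.

(c) If $w_t=0$, then $H_t(x)\le0$ implies $H_{t+1}(x)<0$, and $S_{t+1}\ge S_t$ under every policy that follows $H$.

(d) If $w_s=0$ for $t\le s<T$, then $H_t(x)$ has the sign of $\ell(x)-\eta_t$.

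### 3.3 Main Structures of the Optimal Design

Given $w$, let $\hat t=1+\max(\{0\}\cup\{t<T:w_t>0\})$. The next result shows that a leader policy gains nothing from the freedom to save surplus.

**Proposition 1.** For any review law, let $w$ minimize $\int V_1\,d\mu$. Every solution of (2) over $\Phi^L$ has $S_t=0$ for $t<\hat t$ and $S_t\ge0$ for $t\ge\hat t$. Its symmetrization is IC.

It remains to compare leader policies with all others. Suppose reviews are symmetric binary. The *ladder* of a state $x$ is the list of the numbers $x^i-mh$, for $i\le K$ and integers $m\ge0$, arranged in decreasing order with multiplicity. It lists the beliefs at which successive trials of the leader would occur if every review were negative. Write $x\succeq x'$ if the ladder of $x$ is termwise at least that of $x'$.

**Lemma 4.** With symmetric binary reviews, $x\succeq x'$ implies $H_t(x)\ge H_t(x')$.

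**Proposition 2.** With symmetric binary reviews, for every weight vector, period and state,
$$x^i<\ell(x)\quad\Longrightarrow\quad Q_t^i(x)<Q_t^{\rm leader}(x).$$
Hence the maximizers of $\mathcal L(\cdot;w)$ over all of $\Phi$ are exactly the policies that follow $H$.

To see the idea, suppose the leader is at least one review ahead, and consider trying a rival. If a bad review of the rival would not stop trials, the leader is tried next whatever happens. The two trials can then be exchanged. If a bad review would stop trials, the rival's trial brings forward only an upside, and Lemma 4 shows that the leader's upside is larger.

When the gap is smaller than one review, the rival can overtake the leader. This case needs a separate inequality among four states, proved in Appendix A.4.

### 3.4 The Optimal Policy

**Theorem 1.** Suppose reviews are symmetric binary. Let $w$ minimize $\int V_1\,d\mu$ over weight vectors, and let $H$ be given by (3). An optimal policy exists, and its total surplus equals this minimum. An IC policy is optimal if and only if:

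(i) it almost surely recommends a leader or nothing;

(ii) it almost surely recommends a product when $H_t(x_t)>0$, and nothing when $H_t(x_t)<0$;

(iii) $S_t=0$ for every $t<\hat t$.

In every period, $H_t$ is nondecreasing in the ladder order. For $t\ge\hat t$, it has the sign of $\ell(x)-\eta_t$, where $\eta_t$ depends on neither $K$ nor $\mu$.

The theorem also removes the exponential dependence of the state space on $K$. Under a leader policy, the ladder is the initial one with some entries deleted from the front and some entries, spaced by $h$, then added there. Each initial state therefore leads to at most $T^2$ ladders. If $\mu$ has $n$ support points up to relabeling, the design can be computed by a linear program with $O(nT^3)$ variables.

## 4 Dynamic Properties of the Optimal Design

Reviews are symmetric binary throughout this section.

### 4.1 Time Pattern of the Standards

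Suppose qualities are i.i.d. with prior log-odds $y_0$, where $u(y_0)<0<u(y_0+h)$. The platform's initial information is one draw of $Z$ for each product.

Let $x^{(n)}$ be the state reached from $(y_0,\dots,y_0)$ by $n$ negative reviews of successive leaders. Let $N_t$ be the largest $n$ such that $x^{(n)}$ has been visited by period $t$, up to relabeling. Set $N_t=-1$ if there is no such $n$. Thus $N_t$ counts the setbacks that the catalog has suffered.

**Definition 2.** Draw $\xi$ uniformly from $[0,1)$ once, and set $k_0=0$. In period $t=1,2,\dots$, with earlier periods already defined:

- *Step 1.* If $\mathbb E[u(\ell_t)\mathbf 1\{\ell_t>\eta_t\}]\ge0$, set $\tau=t$ and stop. In every period $s\ge\tau$, recommend a leader exactly when $\ell_s>\eta_s$.
- *Step 2.* Otherwise, let $k_t$ be the smallest $k\ge k_{t-1}$ with $\mathbb E[u(\ell_t)\mathbf 1\{N_t+\xi<k\}]=0$. Recommend a leader exactly when $N_t+\xi<k_t$.

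**Proposition 3.** In this setting the policy is well defined, and its symmetrization is optimal. It recommends leaders strictly above, and withholds leaders strictly below, the standard $y_0-h\lfloor k_t/K\rfloor$ for $t<\tau$ and the standard $\eta_t$ for $t\ge\tau$. The first standard is nonincreasing in $t$, and the second is increasing.

### 4.2 The Role of the Runner-Up

With other initial information, the leader's belief alone does not determine the decision.

Let $K=2$, $T=3$ and $\theta_H=1=-\theta_L$. Every trial yields a review of accuracy $3/4$. The initial probabilities of high quality, in random order, are equally likely to be
$$(0.45,\,0.45),\qquad(0.455,\,0.1),\qquad(0.55,\,0.1).$$

Take $w=(2.6,0,1)$. As a function of the probability $q$ of high quality, $g_2=3q-5/4$ on $[1/4,1/2]$ and $g_2=q-1/4$ on $[1/2,3/4]$. For a leader at $q\in(5/12,1/2)$ and a runner-up at $q'$, recursion (3) gives
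$$H_1=-2.6(1-2q)+\frac{10q-1}{16}+\Big(\frac34-\frac q2\Big)\Big(3q'-\frac54\Big)^+.$$
This equals $0.01125$ in the first state and $-0.012125$ in the second. In the third state $H_1>0$ by Lemma 3(b).

Following $H$ gives $S_1=0$ and $S_2>0$, so $w$ is a minimizer by Lemma 2. Every optimal policy therefore recommends the leader at $0.45$ and withholds the leader at $0.455$. An early trial is worth more when a second promising product is waiting for its turn.

## 5 Comparative Statics and Extensions

### 5.1 The Number of Products

The *first best* is the maximum of $C_T$ without incentive constraints.

**Corollary 1.** With symmetric binary reviews, an IC policy attains the first best if and only if $\mathbb E[u(\ell_1)\mathbf 1\{\ell_1>\eta_1\}]\ge0$. If the coordinates of $x_1$ are i.i.d. with a fixed marginal, this holds for all $K\ge K^*$. The bound $K^*$ does not depend on $T$, $h$ or $r_0$.

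### 5.2 Weakly Informative Reviews

**Theorem 2.** Fix $K$, $\theta_L$, $\theta_H$ and $\mu$. For every $\varepsilon>0$ there is a $\delta>0$ with the following property. For every review law with $|Z|\le\delta$ and every horizon $T$, some IC leader policy attains at least $1-\varepsilon$ times the surplus of any IC policy.

The main case is a horizon of order $1/\mathrm{Var}(Z)$, where learning is substantial but incomplete. In that case the proof transfers Proposition 2 through a diffusion limit.

### 5.3 Graded Negative Reviews

**Theorem 3.** There is a market with $K=2$, $T=21$ and three-valued non-conclusive reviews in which every optimal policy recommends a non-leader in period 1 with positive probability.

In the example, a negative review can be mild or harsh, and trials are scarce in period 2. The value of a trial in that period depends on how far the lower product has fallen. Testing the runner-up first tells the platform more about this.

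## 6 Conclusion and Methodological Remarks

With ex-ante symmetric products, binary quality and symmetric binary reviews, incentive constraints determine when the platform experiments but not which product it tries. The proof turns the constraints into an arbitrary nonincreasing discount sequence. It then carries inequalities between neighboring states through the Bellman equation, in the manner familiar from queueing control (Koole, 2007).

I do not characterize the full set of review laws for which the exact result holds. Asymmetric public priors and non-binary qualities are also outside this analysis.

## Appendix: Proofs

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Summing (1) over $i$ with $j=0$ gives $S_t\ge0$.

For the converse, the constraints with $i,j\ne0$ hold history by history. So do those with $i=0$, because nothing is recommended only when $u(\ell_t)\le0$. After symmetrization, the left side of (1) for $i\ne0$ and $j=0$ equals $S_t/K$. ∎

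*Lemma 2.* Describe a policy by the probabilities $\rho_t(a_1,\dots,a_t\mid x,z_1,\dots,z_{t-1})$ of its action sequences, given the initial state and the reviews. In an idle period, $z_s$ is an irrelevant draw from $J$.

The restrictions are $\rho_0=1$, $\rho_t\ge0$ and $\sum_{a_t}\rho_t=\rho_{t-1}$. For $\Phi^L$, also $\rho_t=0$ wherever $a_t$ is a product that is not a leader. These define a convex, weak-star compact subset of a finite product of spaces $L^\infty(\mu\otimes J^{t-1})$.

Each $S_t$ is a sum of integrals of $\rho_t$ against integrable functions. Hence the attainable vectors $(S_t)$ form a compact convex set. The myopic policy gives Slater's condition, and the claims follow from convex duality (Luenberger, 1997, Section 8.6). ∎

### A.2 Proof of Lemma 3

(a) I prove by backward induction that if $x\ge x'$, both sorted in decreasing order, then $H_t(x)\ge H_t(x')$, strictly if $x^1>x'^1$. This is clear for $t=T$.

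Couple the leaders' reviews so that $Z\ge Z'$. Each term of (3) is then weakly larger at $x$. Now suppose $x^1>x'^1$. If $H_{t+1}(x')<0$, the middle term is strictly larger. Otherwise, on the positive-probability event $Z'>0$,
$$H_{t+1}(x+Ze_1)>H_{t+1}(x'+Z'e_1)>0,$$
so the last term is strictly larger.

(b) This follows from (3) by induction, using $P[u(\ell)^+]\ge u(\ell)^+$.

(c) If $H_{t+1}(x)\ge0$, part (a) gives $PH_{t+1}^+(x)>0$, so $H_t(x)>0$. This proves the first claim. It follows that a policy that follows $H$ and is idle at $t$ is idle at $t+1$.

Suppose instead that the policy recommends at $t$. By (b), its payoff at $t+1$ is at least $u(\ell_{t+1})$. This has conditional mean at least $u(\ell_t)$. Hence $S_{t+1}\ge S_t$.

(d) By induction and dominated convergence, $g_t$ is continuous and tends to $\theta_L$ at $-\infty$. By (a) and (b), it has a unique zero $\eta_t$, and $u(\eta_t)\le0$. By (c), $\eta_t<\eta_{t+1}$. Put $\eta_{T+1}=\infty$.

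I claim that $H_t(x)\ge g_t(\ell(x))$, with equality if the second-highest coordinate of $x$ is at most $\eta_{t+1}$. The inequality follows from (3) by induction.

For the equality, note that after the leader's review the second-highest coordinate is still at most $\eta_{t+1}$. Also, $g_{t+1}^+$ vanishes at and below $\eta_{t+1}$. The induction hypothesis therefore gives
$$H_{t+1}^+(x+Ze_{\rm leader})=g_{t+1}^+(\ell(x)+Z),\qquad H_{t+1}(x)=g_{t+1}(\ell(x)).$$
Substituting in (3) proves the claim.

Use the equality when $\ell(x)\le\eta_t$ and the inequality otherwise. ∎

### A.3 Proof of Proposition 1

By Lemma 2, a solution follows $H$ and has $C_t=0$ at each $t<T$ with $w_t>0$. Split $\{1,\dots,T\}$ into blocks that end at the dates with $w_t>0$.

Cumulative surplus is zero before each block and nonnegative at every date. So the first $S_t$ in each block is nonnegative. By Lemma 3(c), $S_t$ is nondecreasing within the block. In every block but the last, the $S_t$ sum to zero, so they all vanish. Lemmas 3(b) and 1 give incentive compatibility. ∎

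### A.4 Proofs of Lemma 4 and Proposition 2

*Lemma 4.* A positive review of a leader adds $\ell(x)+h$ to the front of the ladder. A negative review deletes the first entry. Both operations preserve $\succeq$, and a better review gives a higher ladder.

If $x\succeq x'$, then $\ell(x)\ge\ell(x')$, so the leaders' reviews can be coupled with $Z\ge Z'$. The resulting states are again ordered. Backward induction in (3) completes the proof. ∎

*Proposition 2.* Let product 1 be a leader at $a$, and let product 2 be at $b<a$. Hold the other coordinates fixed and display only the first two. Put
$$M_s=H_s^+=V_s-V_{s+1},\qquad\Delta_t=Q_t^1(a,b)-Q_t^2(a,b).$$

For every integer $m\ge0$,
$$(a+mh,\,b)\succeq(a,\,b+mh),\qquad(a,\,b-h)\succeq(a-h,\,b).\tag{4}$$
Indeed, in each comparison the two ladders arise by adding equally many entries to a common ladder. The entries added on the left are larger.

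The proof is by backward induction, and $\Delta_T>0$ is clear. Let $t<T$, and assume the proposition at all later dates and all states. In particular, $V_s\ge Q_s^i$ for every $i$ and every $s>t$.

**Case 1: $a-b\ge h$ and $H_{t+1}(a,b-h)\le0$.** By the definition of $Q$,
$$\Delta_t-\Delta_{t+1}=w_t\big(u(a)-u(b)\big)+(P_1-P_2)M_{t+1}(a,b).$$
A negative review contributes zero to $P_2M_{t+1}$. The no-review terms cancel. A positive review is more likely for product 1, and $M_{t+1}(a+h,b)\ge M_{t+1}(a,b+h)$ by (4) and Lemma 4. Hence $\Delta_t\ge\Delta_{t+1}>0$.

**Case 2: $a-b\ge h$ and $H_{t+1}(a,b-h)>0$.** After any review of product 2, product 1 is a leader and $H_{t+1}>0$. Therefore
$$Q_t^2=\gamma_tu(b)+\gamma_{t+1}u(a)+P_2P_1V_{t+2}.$$
Also $V_{t+1}\ge Q_{t+1}^2$, strictly after a positive review of product 1. Therefore
$$Q_t^1>\gamma_tu(a)+\gamma_{t+1}u(b)+P_1P_2V_{t+2}.$$
The operators commute, so $\Delta_t>w_t(u(a)-u(b))\ge0$.

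**Case 3: $0<a-b<h$.** Define
$$\nu(\alpha,\beta)=(1+e^\alpha)(1+e^\beta),\qquad F_s=\nu V_s,\qquad G_s=\nu M_s=F_s-F_{s+1},$$
and $c(y)=\theta_L+\theta_He^y$. Then
$$(\nu Q_s^1)(\alpha,\beta)=\gamma_sc(\alpha)(1+e^\beta)+\sum_kr_kF_{s+1}(\alpha+kh,\beta),\tag{5}$$
and symmetrically for product 2. Set
$$U_s=F_s(a+h,b)-F_s(a,b+h),\qquad D_s=F_s(a,b-h)-F_s(a-h,b).$$
By (5),
$$\nu(a,b)\Delta_t=\gamma_td+r_1U_{t+1}-r_{-1}D_{t+1},\qquad d:=(\theta_H-\theta_L)(e^a-e^b).\tag{6}$$

In each comparison in (4), $\nu$ is weakly larger on the left. By Lemma 4, so is $G_s$. In particular, $U_s$ and $D_s$ are nonincreasing in $s$.

*Step 1: a four-state inequality.* For integers $m\ge0$, let
$$\Psi_s(m)=F_s(a+mh,b)+F_s(a-h,b+mh)-F_s(a+mh,b-h)-F_s(a,b+mh).$$
I claim that
$$\Psi_s(m)\ge-D_s\qquad\text{for }t<s\le T+1.\tag{7}$$
Equality holds for $m=0$ and for $s=T+1$. Take $m\ge1$ and argue backward in $s$.

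The number $G_s(a+mh,b)$ is at least each of $G_s(a+mh,b-h)$ and $G_s(a,b+mh)$. If at most one of these two is positive, it is at least their sum. Then $\Psi_s(m)\ge\Psi_{s+1}(m)$.

Suppose both are positive. Then $F_s=\nu Q_s^1$ at $(a+mh,b-h)$. Also $F_s=\nu Q_s^2$ at $(a,b+mh)$, because $b+mh>a$ makes product 2 the leader there. Bound $F_s$ from below by $\nu Q_s^1$ at $(a+mh,b)$, and by $\nu Q_s^2$ at $(a-h,b+mh)$. The four flow terms in (5) combine to
$$\gamma_s(1-e^{-h})\big[c(a+mh)e^b-c(b+mh)e^a\big]=\gamma_s(1-e^{-h})\,\theta_L(e^b-e^a)\ge0.$$
Thus $\Psi_s(m)\ge\sum_kr_k\Psi_{s+1}(m+k)$.

In both situations $\Psi_s(m)\ge-D_{s+1}\ge-D_s$. This proves (7).

*Step 2: a bound on $D_s$.* Let
$$d'=c(a)(1+e^{b-h})-c(b)(1+e^{a-h})=(\theta_H-e^{-h}\theta_L)(e^a-e^b),$$
so that $0<d'<d$. With $\gamma_{T+1}=0$, the sequence $B_s=\gamma_sd'+r_1U_s$ is nonincreasing. I claim that
$$r_{-1}D_s\le B_s\qquad\text{for }t<s\le T+1.\tag{8}$$
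Both sides vanish at $s=T+1$. Again argue backward in $s$.

If $G_s(a,b-h)=0$, then $D_s\le D_{s+1}$, and (8) follows.

Otherwise, $F_s=\nu Q_s^1$ at $(a,b-h)$. By the outer induction hypothesis, $F_s\ge\nu Q_s^2$ at $(a-h,b)$. A negative review takes both states to $(a-h,b-h)$, so
$$D_s\le\gamma_sd'+r_0D_{s+1}+r_1\big[F_{s+1}(a+h,b-h)-F_{s+1}(a-h,b+h)\big].$$
The bracket equals $U_{s+1}-\Psi_{s+1}(1)$. By (7), this is at most $U_{s+1}+D_{s+1}$. Consequently,
$$D_s\le B_s+(1-r_{-1})D_{s+1}\le B_s+\frac{1-r_{-1}}{r_{-1}}B_s=\frac{B_s}{r_{-1}},$$
which proves (8).

Substituting (8) in (6) gives $\nu(a,b)\Delta_t\ge\gamma_td-\gamma_{t+1}d'>0$.

This completes the induction. So $V$ solves the Bellman equation with all actions available, and trying a non-leader is strictly suboptimal. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* By Proposition 2, problem (2) has the same dual over $\Phi$ and over $\Phi^L$, and hence the same value. Proposition 1 provides an IC policy that attains this value. Every IC policy is feasible in (2), so the optimal policies are exactly the IC solutions of (2).

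By Lemma 2 and Proposition 2, such a policy satisfies (i) and (ii). Proposition 1 then gives (iii). Conversely, (i) and (ii) imply that the policy maximizes $\mathcal L$, and (iii) gives complementary slackness. The last assertions are Lemma 4 and Lemma 3(d). ∎

*Corollary 1.* The first-best policies are those that follow $H$ for $w=(0,\dots,0,1)$. Since $u(\eta_1)\le0$, the largest $S_1$ among them is $\mathbb E[u(\ell_1)\mathbf 1\{\ell_1>\eta_1\}]$. This proves necessity. Sufficiency follows from Lemmas 3(b), 3(c) and 1.

The expectation is at least $\mathbb E[u(\ell_1)]$. In the i.i.d. case, Assumption 1 implies that $\mathbb E[u(\ell_1)]$ has a positive limit as $K\to\infty$. It involves neither the horizon nor the reviews. ∎

### A.6 Proof of Proposition 3

The initial ladder is that of some $x^{(n)}$, possibly preceded by entries equal to $y_0+h$. The ladder operations in Lemma 4 give three facts under any leader policy:

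- If $N_t=-1$, then $u(\ell_t)>0$.
- If $N_t=n\ge0$, then $x_t\succeq x^{(n)}$.
- When $N_t$ first takes a value $n\ge0$, the state is $x^{(n)}$.

*The algorithm is well defined.* The quotas $k_s$ are nondecreasing. A history with $N_t+\xi\ge k_{t-1}$ has therefore been idle since reaching $x^{(N_t)}$, and it has $u(\ell_t)<0$. Hence
$$\sigma_t(k)=\mathbb E[u(\ell_t)\mathbf 1\{N_t+\xi<k\}]$$
is continuous and nonincreasing for $k\ge k_{t-1}$. For large $k$ it equals $\mathbb E[u(\ell_t)]$, which is negative if Step 1 has failed.

We have $\sigma_1(0)=\underline s>0$. For $t>1$, the event $\{N_t+\xi<k_{t-1}\}$ consists of the histories with a trial at $t-1$, less some with $u(\ell_t)<0$. The submartingale property gives $\sigma_t(k_{t-1})\ge S_{t-1}=0$. Thus $k_t$ exists. Step 1 succeeds by period $T$, since $u(\eta_T)=0$.

*The policy is optimal.* For $t<\tau$, put $\bar x_t=x^{(\lfloor k_t\rfloor)}$. States with a recommendation are $\succeq\bar x_t$, and states without one are $\preceq\bar x_t$. This gives the stated standard.

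Set $w_t=0$ for $\tau\le t<T$. Working backward, choose $w_t$ for $t<\tau$ so that $H_t(\bar x_t)=0$. This is possible because $u(\ell(\bar x_t))<0$. I check that $w_t\ge0$.

For $t<\tau-1$, Lemma 4 gives $H_{t+1}(\bar x_t)\ge H_{t+1}(\bar x_{t+1})=0$. Then (3) gives $w_t\ge0$.

For $t=\tau-1$, Lemma 3(d) shows that $w_t$ has the sign of $\ell(\bar x_t)-\eta_t$. Suppose this is negative. Then the policy recommends on all of $\{\ell_t>\eta_t\}$, and its other recommendations have $u\le0$. So $\mathbb E[u(\ell_t)\mathbf 1\{\ell_t>\eta_t\}]\ge S_t=0$, which contradicts $t<\tau$.

By Lemmas 4 and 3(d), the policy follows $H$. It has $S_t=0$ before $\tau$, and $S_t\ge0$ from $\tau$ on by Lemma 3(c). Lemma 2, Proposition 2 and Lemma 1 now give optimality. ∎

### A.7 Proof of Theorem 2

Take a sequence of review laws with $|Z|\le\delta_n\to0$, and arbitrary horizons $T_n$. Let $W$ and $W^L$ be the values of (2) over $\Phi$ and $\Phi^L$. The first bounds the surplus of every IC policy. The second is attained by an IC leader policy, by Proposition 1. Both are at least $\underline sT$. It therefore suffices to show that $(W-W^L)/T\to0$. I suppress the index $n$.

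Let $v$ be the variance of $Z$ under $J$. Since $\int e^z\,dJ=1$, the mean of $Z$ is $-\frac v2(1+o(1))$ for a bad product and $\frac v2(1+o(1))$ for a good one. Both variances are $v(1+o(1))$. Passing to subsequences, assume $Tv\to\sigma^2\in[0,\infty]$.

If $\sigma=0$, the largest movement of each product's log-odds over $T$ reviews tends to zero in probability. Every policy then has $S_t\le\underline s+o(1)$, uniformly in $t$, and we are done. Assume $\sigma>0$, so that $T\to\infty$.

**Step 1: a reduction.** It suffices to prove the following.

> (A) For each $\kappa>0$ and all large $n$, every policy $\phi$ has a leader policy $\phi'$ with $C_t(\phi')\ge C_t(\phi)-\kappa T$ for all $t$.

To see this, let $\phi$ solve (2), fix $\zeta\in(0,1)$, and take $\kappa=\zeta^2\underline s$. With probability $\zeta$, use the myopic policy. Otherwise, idle for $\lceil\zeta T\rceil$ periods and then run $\phi'$. This leader policy is feasible in (2). Its total surplus is at least $(1-\zeta)(W-\theta_H\lceil\zeta T\rceil-\kappa T)$, and $\zeta$ is arbitrary.

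**Step 2: the case $\sigma=\infty$.** Let $\phi'$ recommend a leader exactly when $\ell_t>-R$.

By Wald's identity and bounded convergence over $x_1$, its expected number of trials of bad products is $o(T)$. By the maximal inequality for the likelihood-ratio martingale, a good product starting at $y$ ever falls to $-R$ or below with probability at most $\min\{1,e^{-R-y}\}$. If some good product never does so, there is a trial in every period. Thus
$$C_t(\phi')\ge\theta_Ht\,\mathbb P(\text{some product is good})-\theta_HTK\,\mathbb E\big[\min\{1,e^{-R-x_1^1}\}\big]-o(T).$$
The first term bounds $C_t(\phi)$ for every $\phi$. Taking $R$ large proves (A).

**Step 3: the case $0<\sigma<\infty$.** By the minimax theorem, (A) follows if
$$\Gamma_n:=\frac1T\sup_{w\ge0,\ \sum_tw_t=1}\Big(\sup_\Phi\mathcal L-\sup_{\Phi^L}\mathcal L\Big)\longrightarrow0.$$
For symmetric binary reviews, $\Gamma_n=0$ by Proposition 2, scaling and continuity in $w$. I show that both suprema are asymptotically independent of the review law.

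*Approximation by blocks.* Fix an integer $B$, and form $B$ blocks of $m=\lfloor T/B\rfloor$ periods. A block policy spends each block either idle or on one product. A leader block policy spends each block either idle or following the leader. Both are idle in the leftover periods.

Given $\phi$, simulate it as follows. Whenever $\phi$ makes its 1st, $(m+1)$th, $(2m+1)$th, … trial of product $i$, it places an order for $i$. The block policy serves the orders in sequence, one per block, each in the first free block that starts after the order is placed. This is feasible, because the behavior of $\phi$ up to an order uses only reviews supplied by earlier orders.

At most $k+K$ orders arrive in any $k$ consecutive blocks, so at most $K+2$ are unfinished at any time. The two policies' trial counts therefore differ in total by at most $(2K+2)m+B$ at every date. The same construction works for leader policies. With a fixed tie-breaking rule, their sequence of trials can be treated as a single product.

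Next replace $\gamma_t$ by its value at the start of the block. Since $\gamma$ is nonincreasing and $\gamma_1=1$, this changes $\mathcal L$ by $O(m)$. So each supremum, divided by $T$, is within $O(K/B)+o(1)$ of the value of a $B$-stage dynamic program. The error is uniform in $w$.

*Convergence of one block.* Let the starting states converge, and condition on the qualities. By Donsker's theorem and Skorokhod representation, the $K$ rescaled review walks converge uniformly, almost surely, to independent Brownian motions $f_i$. These have variance rate $\sigma^2$ and drift $\pm\sigma^2/2$. This handles a block spent on one product.

For a block spent following the leader, let $\tau_i(s)$ be the rescaled time given to product $i$ by rescaled time $s$. These functions are 1-Lipschitz, so they have convergent subsequences. Let $\underline f_i$ be the running minimum of $f_i$. Only leaders are tried, so every limit satisfies, at each $s$,
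$$\sum_i\tau_i=s,\qquad\tau_j>0\ \Longrightarrow\ \underline f_j(\tau_j)\ge\underline f_i(\tau_i)\ \text{ for all }i.$$
Two distinct solutions $\tau,\tau'$ would have $\tau_j>\tau_j'$ and $\tau_i<\tau_i'$ for some $i,j$. Then
$$\underline f_j(\tau_j)\ge\underline f_i(\tau_i)\ge\underline f_i(\tau_i')\ge\underline f_j(\tau_j')\ge\underline f_j(\tau_j).$$
So both running minima would be flat, on nondegenerate intervals, at the same level. This has probability zero. Indeed, $\underline f_i$ has countably many such levels, and any given level is one for the independent $\underline f_j$ with probability zero. The limit is therefore unique.

*Conclusion.* Stage rewards and transition laws thus converge along every convergent sequence of starting states. Their limits depend on the review laws only through $\sigma$. By backward induction, the values of the two $B$-stage programs converge in the same sense. The convergence is uniform in the $B$ block weights, in which the values are uniformly Lipschitz.

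Integrate over $\mu$, and compare with symmetric binary reviews having $r_0=0$ and $h=\sigma/\sqrt T$. This gives $\limsup\Gamma_n=O(K/B)$. Since $B$ is arbitrary, (A) follows. ∎

### A.8 Proof of Theorem 3

Let $\theta_H=1=-\theta_L$, and let $\lambda>0$ be small. For a bad product, $Z=\log2$ with probability $\rho$; call this a *breakthrough*. Otherwise $Z$ is equally likely to be $-3\lambda$ or $-5\lambda$. The identity $\int e^z\,dJ=1$ determines $\rho=4\lambda+O(\lambda^2)$.

Write log-odds as $-\lambda y$, and call $y$ the *deficit*. The initial deficits, in random order, are $(62,\,62.25)$ in market X and $(-\beta,\,0)$ in market Y. The probabilities of the two markets are in the ratio $1:m$, where
$$m=117/8,\qquad\beta=83/195,\qquad m\beta=6.225.$$
Measure surplus in units of $\lambda/(2(1+m))$, so that X has mass 1 and Y has mass $m$.

**Step 1: the limit model.** Policies are mixtures of finitely many pure policies, whose description does not depend on $\lambda$. In particular, an optimal policy exists.

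Before a breakthrough, $u(-\lambda y)=-\lambda y/2+o(\lambda)$. A trial yields a breakthrough with probability $6\lambda+o(\lambda)$, after which that product has $u=1/3+o(1)$. Two breakthroughs have probability $O(\lambda^2)$. Hence each pure policy's rescaled $S_t$ converges. Recommending a breakthrough product forever weakly raises every limit.

With that convention, the limit model is as follows. A trial at deficit $y$ costs the current consumer $y$ and gives each later consumer 4. It raises that product's deficit by $\tilde Z$, which is uniform on $\{3,5\}$.

**Step 2: the unconstrained rule.** Let the *greedy* rule try a leader in period $s$ exactly when its deficit is below $4(T-s)$. It maximizes total surplus from any date $t$ on, path by path.

To see this, merge the two products' increasing sequences of deficits into $y_1\le y_2\le\cdots$. Any $N$ trials from date $t$ on earn at most $\sum_{n\le N}[4(T-t-n+1)-y_n]$. These terms decrease in $n$, and the greedy rule collects exactly the positive ones.

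Expected surplus is nondecreasing over time under this rule. After a trial, the next consumer gains 4, while the leader's deficit rises by at most 4 on average. Trials stop only at nonnegative deficits, and never restart.

**Step 3: the Lagrangian.** Set $w_2=19/124$, and $w_t=0$ for $3\le t<T$. Define $\gamma_1$ by
$$62.25(\gamma_1-1)=13.6875+4w_2.$$
Then $\gamma_1\approx1.230$ and $w_1>0$.

In market Y, the greedy rule simultaneously maximizes $C_1=\beta$, $C_2=\beta+4$ and $C_T$. So it maximizes $\mathcal L$, and every maximizer has $S_1=\beta$ there.

In market X, write deficits as $62+k$. A trial at offset $k$ contributes the following to $\mathcal L$:

- $4.0625+\gamma_1(0.25-k)$ in period 1;
- $4.5-\gamma_2k$ in period 2;
- $22-4t-k$ in period $t\ge3$.

By Step 2, the value in period 3 at any reachable offsets $k\le k'$ is $16-k-\mathbb E\min\{k+\tilde Z,k'\}$. The values of the actions in period 2 are therefore:

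| Offsets | Idle | Try leader | Try runner-up |
|---|---|---|---|
| $(0,\ 0.25)$ | $15.75$ | $16.6875$ | $16.6875-0.25w_2$ |
| $(0,\ 3.25)$ | $12.875$ | $13.25$ | $13.25-3.25w_2$ |
| $(0,\ 5.25)$ | $12$ | $11.25$ | $11.25-5.25w_2$ |
| $(0.25,\ 3)$ | $12.75$ | $13-0.25w_2$ | $13-3w_2$ |
| $(0.25,\ 5)$ | $11.625$ | $11-0.25w_2$ | $11-5w_2$ |

In period 1, idling is worth $16.6875$. Trying the runner-up is worth $4.0625+12.625=16.6875$ as well. Trying the leader is worth
$$16.375+\gamma_1/4-w_2/8<16.67.$$
No maximizer therefore tries X's leader in period 1.

**Step 4: a feasible maximizer.** Let $\phi^*$ be greedy in Y. In X, it tries the runner-up in period 1 with probability $1/10$ and otherwise idles. It takes the best action in the table in period 2, and is greedy thereafter. Then $\phi^*$ maximizes $\mathcal L$, and
$$S_1=6.225-\frac{62.25}{10}=0,\qquad S_2=4m+\frac4{10}-62\Big(\frac9{10}+\frac1{20}\Big)=0.$$

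From period 2 to period 3, the mass $1/20$ that was idle in period 2 loses 62 per unit. The mass $9/10$ that was idle in period 1 gains 3.75 per unit. No other group loses. Thus $S_3>0$, and Step 2 gives $S_t>0$ for all later $t$. The total surplus $W^*$ of $\phi^*$ equals $\max\mathcal L$.

**Step 5: return to $\lambda>0$.** Use $\phi^*$ until a breakthrough, and then recommend the breakthrough product forever. Mix this with the myopic policy, with weight $\zeta\in(0,1)$ on the latter, and symmetrize.

For small $\lambda$, the result is IC:

- All $S_t$ are positive.
- Nothing is recommended only when $u(\ell_t)\le0$.
- A non-leader is recommended only in period 1. There the expected advantage of the recommended product over the other has a limit of at least $(1-\zeta)(m\beta-1/40)>0$.

Letting $\zeta\to0$ shows that the optimal surplus has limit inferior at least $W^*$.

Suppose that, along some sequence $\lambda\to0$, there are optimal policies that avoid non-leaders in period 1. Pass to a limit of their mixing probabilities. This gives a limit-model policy with $S_t\ge0$ for all $t$ and $C_T\ge W^*$. It never tries X's runner-up in period 1.

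Since $C_T+w_1C_1+w_2C_2\le W^*$, this policy maximizes $\mathcal L$ and has $C_1=0$. By Step 3, it must then idle in X in period 1 and earn $\beta$ in Y. So $C_1=m\beta>0$, a contradiction. The theorem holds for all sufficiently small $\lambda$. ∎
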